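# A Short Proof of the MDL Sample Size Bound for Stochastic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Yamanishi (1992), which bounds the error probability and the sample size of the MDL (Minimum Description Length) algorithm for stochastic rules with finite partitioning. The algorithm, its parameter grid and all constants are the original ones. Earlier arguments pass from the target to the grid through the maximum likelihood estimate and a second-order expansion of the log-likelihood. Here we round the midpoint of the true probability and the observed frequency. One application of the inequality of arithmetic and geometric means then shows that quantization costs at most one bit in total, for every sample and every number of cells. The resulting error bound is slightly stronger than the original.

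**Keywords.** Stochastic rules, PAC model, MDL principle, Hellinger distance, quantization, sample complexity

## 1. Introduction

In 1992, Yamanishi published an extension of the PAC model (Valiant, 1984) to rules that label their inputs at random. His main result (Yamanishi, 1992, Theorem 1) concerns an algorithm that uses the MDL principle to select a partition of the domain and a quantized probability for each cell. Suppose that the target has $m^*$ cells and that its partition $M^*$ has code length $\ell(M^*)$. Then

$$O\left(\frac{m^*}{\epsilon}\log\frac{m^*}{\epsilon}+\frac{\ell(M^*)}{\epsilon}+\frac1\epsilon\log\frac1\delta\right)$$

examples bring the output within Hellinger distance $\epsilon$ of the target with probability at least $1-\delta$.

Proofs of such bounds have a probabilistic part and a quantization part. The probabilistic part takes the square root of a likelihood comparison, following Barron (1985) and Barron and Cover (1991). It was streamlined by Li (1999) and Zhang (2006), and now takes a few lines. Recent versions appear in Miyamoto, Barron and Takeuchi (2023, Theorem 2) and Nembé (2026).

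Most of the remaining work lies in the quantization part. The target need not lie on the grid, so one must show that on every sample some grid point is almost as likely as the target. Yamanishi does this by expanding the log-likelihood to second order around the maximum likelihood estimate. Grünwald (2007, Chapter 10) and Miyamoto et al. (2023) take the same route for general parametric families. In the latter work, estimates on the boundary require an extra assumption and a separate code.

The purpose of this paper is to prove Yamanishi's theorem without that analysis. Our approach rests on the fact that, for a binary label $y$, the ratio of its probabilities under parameters $p$ and $q$ is

$$1+\frac{(p-q)(y-q)}{q(1-q)}.$$

Averaging over a cell replaces $y$ by the observed frequency $r$, and $(p-q)(r-q)\le\left(\frac{p+r}{2}-q\right)^2$. If $q$ is a grid point next to $(p+r)/2$, the mean of the ratios is therefore at most $1+O(1/N)$ on a sample of size $N$. Their product is then bounded by a constant.

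We have not seen this midpoint rounding elsewhere. Its nearest relatives are the use of divergence coverings to bound regret (Tang, 2022) and the inequality $D\le\ln(1+\chi^2)$ between the Kullback-Leibler and chi-square divergences (see Gibbs & Su, 2002). That inequality also compares a geometric mean with an arithmetic one. The square-root step below is Barron's. The method of solving for $N$ is the one that Yamanishi credits to Haussler and Long (1990). Both are carried out in full, and the proof assumes no result from the works cited.

Section 2 fixes the setting. Section 3 describes the algorithm and proves two lemmas about its grid. Section 4 proves the theorem and compares the proof with earlier ones. Section 5 deduces the variation-distance and worst-case bounds.

## 2. Stochastic rules and the error measure

This section recalls the setting of Yamanishi's theorem. The domain $\mathcal X$ is countable and the range is $\mathcal Y=\{0,1\}$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

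**Definition 1 (Rules with finite partitioning).** Let $\mathcal M$ be a finite set of *models*. Each $M\in\mathcal M$ divides $\mathcal X$ into $m=m(M)\ge1$ cells. For $\theta=(p_1,\ldots,p_m)\in[0,1]^m$, the *rule* $P=(M,\theta)$ is given by $P(1\mid\mathbf x)=p_j$ and $P(0\mid\mathbf x)=1-p_j$ for $\mathbf x$ in the $j$-th cell. The class of all these rules is denoted by $C$. □

A sample $D^N=(\mathbf x_1,y_1),\ldots,(\mathbf x_N,y_N)$ consists of $N\ge1$ independent draws from $Q(\mathbf x)P^*(y\mid\mathbf x)$. Here $Q$ is any distribution on $\mathcal X$, and $P^*=(M^*,\theta^*)\in C$ is the *target*. The *likelihood* of a rule $P$ is $L(P)=\prod_{i=1}^N P(y_i\mid\mathbf x_i)$.

**Definition 2 (Hellinger distance).** The error of a rule $P$ is

$$d_H(P^*,P)=\sum_{\mathbf x,y}Q(\mathbf x)\left(\sqrt{P^*(y\mid\mathbf x)}-\sqrt{P(y\mid\mathbf x)}\right)^2.\qquad\square$$

Expanding the square gives

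$$\sum_{\mathbf x,y}Q(\mathbf x)\sqrt{P^*(y\mid\mathbf x)P(y\mid\mathbf x)}=1-\frac{d_H(P^*,P)}{2}.\tag{1}$$

In particular, $d_H\le2$.

## 3. The MDL algorithm and its grid

This section defines the algorithm and shows that its grid is both fine enough and small enough.

### 3.1. *Definition of the algorithm*

Put

$$q_1=\frac1{2N\sqrt N},\qquad q_{k+1}=q_k+\sqrt{\frac{q_k(1-q_k)}{2N}},\tag{2}$$

and stop at the index $s$ for which $q_s\le1/2<q_{s+1}$. Such an index exists because $q_1\le1/2$ and the steps increase until $1/2$ is passed. The *grid* is

$$G_N=\{q_1,\ldots,q_s\}\cup\{1-q_1,\ldots,1-q_s\}\subset(0,1).$$

This is the quantization (19) of Yamanishi (1992). The *hypothesis space* $\mathcal H_N$ consists of the pairs $(M,\theta)$ with $M\in\mathcal M$ and $\theta\in G_N^{m(M)}$.

**Definition 3 (MDL algorithm with adjustment parameter 2).** Let $\ell:\mathcal M\to[0,\infty)$ satisfy $\sum_M2^{-\ell(M)}\le1$, and put

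$$g_N(M)=\frac{m(M)\log N}{2}+\frac{5m(M)}{2}+\ell(M).$$

The algorithm returns a pair $\hat P\in\mathcal H_N$ that minimizes $-\log L(P)+2g_N(M)$ over $P=(M,\theta)\in\mathcal H_N$. Ties may be broken in any way. □

Equivalently, $\hat P$ maximizes $w(M)^2L(P)$, where

$$w(M)=2^{-g_N(M)}=2^{-\ell(M)}(32N)^{-m(M)/2}.$$

### 3.2. *Two properties of the grid*

**Lemma 1 (Quantization costs at most one bit).** For every $P^*=(M^*,\theta^*)\in C$ and every sample of size $N$, some $\bar P=(M^*,\bar\theta)\in\mathcal H_N$ satisfies $L(P^*)\le2L(\bar P)$. □

*Proof.* For each $t\in[0,1]$ there is a $q\in G_N$ with

$$(t-q)^2\le\frac{q(1-q)}{2N-1}.\tag{3}$$

To see this, assume by symmetry that $t\le1/2$. If $q_k\le t<q_{k+1}$, take $q=q_k$ and use (2). If $t<q_1$, take $q=q_1$ and use $(t-q_1)^2\le q_1^2$ and $2Nq_1\le1$.

Consider a cell of $M^*$ that contains examples. Let $p$ be its true parameter and $r$ the mean of its labels. Let $\bar P$ use in this cell the point $q$ that (3) provides for $t=(p+r)/2$. Cells without examples receive any grid point. For an example in the cell under consideration,

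$$\frac{P^*(y_i\mid\mathbf x_i)}{\bar P(y_i\mid\mathbf x_i)}=1+\frac{(p-q)(y_i-q)}{q(1-q)},$$

as one checks for $y_i=0$ and $y_i=1$. The mean of these ratios over the cell is

$$1+\frac{(p-q)(r-q)}{q(1-q)}\le1+\frac{(t-q)^2}{q(1-q)}\le\frac{2N}{2N-1}.$$

Hence the mean of all $N$ ratios obeys the same bound. The ratios are nonnegative, so the inequality of arithmetic and geometric means, followed by Bernoulli's inequality, gives

$$\frac{L(P^*)}{L(\bar P)}\le\left(1-\frac1{2N}\right)^{-N}\le2.\qquad\square$$

The second lemma says that $g_N$ is a valid code length on $\mathcal H_N$.

**Lemma 2 (Size of the grid).** We have $|G_N|\le\sqrt{32N}$, and consequently $\sum_{(M,\theta)\in\mathcal H_N}w(M)\le1$. □

*Proof.* Put $K=\sqrt{8N}$. For $k<s$, let $u=\sqrt{q_k}$ and $v=\sqrt{q_{k+1}}$. Then (2) reads $K(v^2-u^2)=2u\sqrt{1-u^2}$, so

$$1=\frac{K(v-u)}{\sqrt{1-u^2}}+\frac{v-u}{v+u}\le\int_u^v\left(\frac K{\sqrt{1-z^2}}+\frac1{2z}\right)dz.$$

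The inequality holds because the first term of the integrand is increasing and the second is convex. Sum over $k<s$, using $\sqrt{q_s}\le1/\sqrt2$ and $\arcsin z\ge z$, to get

$$s-1\le\frac\pi4K-K\sqrt{q_1}+\frac38\ln N.$$

Now $K\sqrt{q_1}=2N^{-1/4}\ge1-\frac14\ln N$ and $\ln N\le\frac2e\sqrt N$. Therefore

$$s\le\frac\pi4K+\frac58\ln N\le\left(\frac\pi{\sqrt2}+\frac5{4e}\right)\sqrt N<2.7\sqrt N<K.$$

Thus $|G_N|\le2s\le\sqrt{32N}$. The hypotheses with model $M$ have total weight $|G_N|^{m(M)}w(M)\le2^{-\ell(M)}$, and these numbers sum to at most 1. □

## 4. Bounds on the error probability and the sample size

This section proves Yamanishi's theorem and then compares the argument with earlier ones.

### 4.1. *The target-dependent bound*

**Theorem 1 (Yamanishi's bound for the MDL algorithm).** Let $P^*=(M^*,\theta^*)\in C$ and $m^*=m(M^*)$. For every distribution $Q$, every $N\ge1$ and every $\epsilon>0$,

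$$\Pr[d_H(P^*,\hat P)\ge\epsilon]<\exp\left[-\frac{N\epsilon}2+\left(g_N(M^*)+\frac{m^*}2\right)\ln2\right].\tag{4}$$

Given $0<\delta<1$, this probability is at most $\delta$ as soon as

$$N\ge\frac e{\epsilon(e-1)}\left(m^*\ln\frac{64m^*}\epsilon+(2\ln2)\ell(M^*)+2\ln\frac1\delta\right).\tag{5}$$

□

These are inequalities (28) and (29) of Yamanishi (1992).

*Proof of Theorem 1.* We may assume $\epsilon\le2$, since otherwise the event is empty. Fix $P=(M,\theta)\in\mathcal H_N$. On any sample for which the algorithm can return $P$, Lemma 1 and the maximality of $P$ give

$$w(M^*)^2L(P^*)\le2w(M^*)^2L(\bar P)\le2w(M)^2L(P).$$

Taking square roots and multiplying by $\sqrt{L(P^*)}/w(M^*)$, we obtain

$$L(P^*)\le\frac{\sqrt2\,w(M)}{w(M^*)}\sqrt{L(P^*)L(P)}.$$

Multiply by $\prod_iQ(\mathbf x_i)$ and sum over these samples. Extended to all samples, the sum on the right factors into $N$ copies of (1). Hence

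$$\Pr[\hat P=P]\le\frac{\sqrt2\,w(M)}{w(M^*)}\left(1-\frac{d_H(P^*,P)}2\right)^N.$$

Add these bounds over the hypotheses with $d_H(P^*,P)\ge\epsilon$. By Lemma 2,

$$\Pr[d_H(P^*,\hat P)\ge\epsilon]\le2^{g_N(M^*)+1/2}\left(1-\frac\epsilon2\right)^N.\tag{6}$$

Since $m^*\ge1$ and $0\le1-\epsilon/2<e^{-\epsilon/2}$, this proves (4).

Twice the exponent in (4) equals

$$-N\epsilon+m^*\ln\frac{N\epsilon}{m^*}+m^*\ln\frac{64m^*}\epsilon+(2\ln2)\ell(M^*).$$

By $\ln z\le z/e$, the first two terms sum to at most $-(1-1/e)N\epsilon$. Under (5), the whole expression is therefore at most $2\ln\delta$. □

### 4.2. *Comparison with earlier proofs*

Lemma 1 replaces the argument of (17), (18), (20), (27), (31) and (32) in Yamanishi (1992). That argument splits the log-likelihood into entropy and divergence, identifies its maximizer, expands two logarithms to second order and optimizes a precision vector. It then compares the target with the grid by way of the maximizer. None of these steps occurs here. The loss also falls from $m^*$ bits to one bit, which is why (6) has $1/2$ where (4) has $m^*/2$. The factor 2 in Lemma 1 is attained when $N=1$ and the target is deterministic.

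The shortest later route known to us combines a general tail inequality with a regret bound for the code, as in Miyamoto et al. (2023). To yield Theorem 1, it still needs Lemma 2 and a regret bound for this particular grid, valid for all samples and all $N$. The general regret bounds in that work hold for large $N$ and assume bounded Fisher information, which fails for the Bernoulli family on $[0,1]$. One can instead argue from (3), using the optimality of the observed frequency, the divergence formula for the regret and $D\le\ln(1+\chi^2)$. Midpoint rounding replaces these three facts by one comparison of means. The probabilistic step is the known one, applied directly to the events $\hat P=P$, so that zero likelihoods need no separate discussion.

The proof also settles two points in the original derivation. First, the expansion there divides by $r(1-r)$, which is zero when all labels in a cell agree. Lemma 1 divides only by $q(1-q)>0$. Second, the grid size is bounded there by $2\int_{q_1}^{1/2}\sqrt{2N/(x(1-x))}\,dx$, which can be too small. For $N=2$ this quantity is about $2.81$, while the grid has four points. Lemma 2 shows that the final bound $\sqrt{32N}$ is nevertheless correct.

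## 5. Consequences for learnability

This section recovers the sample sizes (39), (54) and (55) in Theorems 2 and 4 of Yamanishi (1992), on which his learnability results rest.

**Corollary 1 (Variation distance).** Let $d_V(P^*,P)=\sum_{\mathbf x,y}Q(\mathbf x)\,|P^*(y\mid\mathbf x)-P(y\mid\mathbf x)|$. Then $\Pr[d_V(P^*,\hat P)\ge\epsilon]\le\delta$ whenever

$$N\ge\frac{4e}{\epsilon^2(e-1)}\left(m^*\ln\frac{256m^*}{\epsilon^2}+(2\ln2)\ell(M^*)+2\ln\frac1\delta\right).\qquad\square$$

*Proof.* Write $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and note that $(\sqrt a+\sqrt b)^2\le2(a+b)$. The Cauchy-Schwarz inequality then gives $d_V^2\le4d_H$. Apply Theorem 1 with $\epsilon^2/4$ in place of $\epsilon$. □

**Corollary 2 (Worst case over targets).** Let $\xi=\max_Mm(M)$ and $\ell_{max}=\max_M\ell(M)$. Then $\Pr[d_H(P^*,\hat P)\ge\epsilon]\le\delta$ for all $Q$ and all $P^*\in C$ whenever

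$$N\ge\frac e{\epsilon(e-1)}\left(\xi\ln\frac{64\xi}\epsilon+(2\ln2)\ell_{max}+2\ln\frac1\delta\right).$$

For the uniform code on $\mathcal M$, we have $\ell_{max}=\log|\mathcal M|$. □

*Proof.* The right side of (4) increases with $m^*$ and $\ell(M^*)$. Replace them by $\xi$ and $\ell_{max}$, and repeat the last paragraph of the proof of Theorem 1. □

Thus polynomially many examples suffice whenever $\xi$ and $\log|\mathcal M|$ are polynomial in the number of attributes.

## 6. Conclusion

We have proved Yamanishi's theorem for the original algorithm, with the original constants and for every sample size. The simplification comes from rounding the midpoint of the true parameter and the observed frequency, which reduces the quantization analysis to one inequality between means. Two questions are not addressed here.

(1) *Larger ranges.* Like the original theorem, Theorem 1 is stated for binary labels. An extension with explicit constants would need a grid on the probability simplex with analogues of (3) and Lemma 2.

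(2) *Finer grids.* Adding grid points preserves Lemma 1 but eventually destroys Lemma 2. We do not know an equally short argument for unquantized parameters with the same penalty.
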